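# Short proofs of the extensions and limitations of randomized smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes [5] ranked the $\ell_2$ certificates that randomized smoothing yields under several divergences, gave an $\ell_p$ certificate for every positive integer $p$, and showed that its radius vanishes as $p$ grows. We give short proofs of all three results, without solving an optimization problem. Replacing two class probabilities by their mean gives the required lower bounds for all Rényi orders at once. The first three comparisons in the ranking then follow from the signs of two numbers. The $\ell_p$ certificate needs one binomial expansion and the monotonicity of $|y|^p-y^p$. This last step also closes a gap for odd $p$, where the divergence formula of [5] is only an upper bound.

## 1. Introduction

A small change $\delta$ to an input $x\in\mathbb R^n$ can alter the label returned by a classifier $F$. *Randomized smoothing* defends against such *adversarial examples* by returning the label that $F$ most often assigns to a noisy copy of $x$. A *certificate* is a set of perturbations, usually an $\ell_p$ ball, on which this label provably stays the same.

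Building on Li et al. [9], Hayes [5] studied how the certificate depends on the divergence used to compare noisy inputs, and on the noise itself. The main results are a hierarchy of $\ell_2$ certificates (Proposition 1, both there and here) and a certificate for every integer $\ell_p$ norm (Theorem 1 below), whose radius tends to zero with $p$ (Corollary 1).

We prove these results, together with the six divergence lower bounds in [5, Appendix A]. Beyond calculus, we assume only that Rényi divergences are nonnegative and satisfy the data processing inequality.

## 2. Certified defenses

We first recall earlier work and prove a general certificate. We then apply it to Gaussian and to generalized Gaussian noise.

### 2.1. Background

Lecuyer et al. [8] derived smoothing certificates from differential privacy. Li et al. [9] improved them using Rényi divergence, and Cohen et al. [2] found the tight Gaussian certificate. The key lemma of [9] minimizes a divergence over the distributions whose top label has changed. Its proof uses an exchange argument and the Karush–Kuhn–Tucker (KKT) conditions, a method that Hayes [5] repeats for four more divergences. Dvijotham et al. [4] treat general $f$-divergences through a convex program, which Rose and Oprea [11] have recently applied to poisoning attacks.

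Liu et al. [10] computed the Kullback–Leibler (KL) divergence between shifted generalized Gaussians of even shape. Blum et al. [1], Kumar et al. [7] and Yang et al. [13] proved limitations of smoothing in high dimension that apply well beyond the certificate studied here.

### 2.2. Certification by averaging two probabilities

**Problem statement.** Let $F$ be a measurable, possibly randomized, classifier with finitely many labels, and let $\mu_x$ be the law of the noisy input $x+\theta$. Write $P=(p_i)$ and $Q=(q_i)$ for the laws of the label under $\mu_x$ and $\mu_{x+\delta}$, numbered so that $p_1\ge p_2\ge\cdots$. Call $\delta$ *safe* if $q_1>q_j$ for all $j\neq1$. We seek conditions for safety that depend on $F$ only through $p_1$ and $p_2$.

For laws $\nu,\mu$ with densities $v,w$, the Rényi divergence of order $\alpha>0$ is

$$
d_\alpha(\nu,\mu)=\frac1{\alpha-1}\log\int v^\alpha w^{1-\alpha}\quad(\alpha\ne1),\qquad d_1(\nu,\mu)=d_{KL}(\nu,\mu)=\int v\log\frac vw .
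$$

It is nonnegative, and it does not increase when the same (possibly random) map is applied to both laws [12]. The Bhattacharyya, squared Hellinger and chi-squared distances are increasing functions of Rényi divergences:

$$
d_B=\tfrac12d_{1/2},\qquad d_{H^2}=1-e^{-d_{1/2}/2},\qquad d_{\chi^2}=e^{d_2}-1. \tag{1}
$$

For $a\ge b>0$, define

$$
M_\alpha(a,b)=\Big(\frac{a^{1-\alpha}+b^{1-\alpha}}2\Big)^{\frac1{1-\alpha}},\qquad \eta_\alpha(a,b)=1-a-b+2M_\alpha(a,b),
$$

with $M_1(a,b)=\sqrt{ab}$, and extend both to $b=0$ by continuity. We write $\eta_\alpha$ for $\eta_\alpha(p_1,p_2)$. In particular,

$$
\eta_{1/2}=1-\frac{(\sqrt{p_1}-\sqrt{p_2})^2}2,\qquad \eta_1=1-(\sqrt{p_1}-\sqrt{p_2})^2,\qquad \eta_2=1-\frac{(p_1-p_2)^2}{p_1+p_2}. \tag{2}
$$

**Lemma 1.** *If $q_j\ge q_1$ for some $j\ne1$, then $d_\alpha(Q,P)\ge-\log\eta_\alpha$ for every $\alpha>0$, and the total variation distance satisfies $d_{TV}(Q,P)\ge(p_1-p_2)/2$.*

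The proof, in Appendix A, shows that replacing $p_1$ and $p_j$ by their mean $M_\alpha$ cannot increase the divergence. By (1) and (2), the lemma contains Theorems A.1–A.6 of [5].

Data processing gives $d_\alpha(Q,P)\le d_\alpha(\mu_{x+\delta},\mu_x)$. Hence

$$
d_\alpha(\mu_{x+\delta},\mu_x)<-\log\eta_\alpha\quad\Longrightarrow\quad\delta\text{ is safe}. \tag{3}
$$

### 2.3. Guarantees against $\ell_2$ perturbations

Let $\theta\sim\mathcal N(0,\sigma^2I)$. Completing the square gives $d_\alpha(\mu_{x+\delta},\mu_x)=\alpha\|\delta\|_2^2/(2\sigma^2)$. So (3) certifies the open $\ell_2$ balls with the following radii, which are the ones compared in [5]:

$$
\epsilon_{d_\alpha}^2=\sup_{\alpha>1}\Big(-\frac{2\sigma^2}\alpha\log\eta_\alpha\Big),\qquad
\epsilon_{\chi^2}^2=-\sigma^2\log\eta_2,\qquad
\epsilon_{KL}^2=-\sigma^2\log\eta_1,
$$

$$
\epsilon_{H^2}^2=-8\sigma^2\log\sqrt{\eta_{1/2}},\qquad
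\epsilon_B^2=-8\sigma^2\log\frac{2\eta_{1/2}}{\sqrt{4\eta_{1/2}}}.
$$

The constant in $\epsilon_{KL}$ is the conservative one used in [5]; see Section 3.1. The radius of Lecuyer et al. [8] is given by

$$
\epsilon_{\rm Lec}^2=\sup_{0<\beta\le\min(1,\frac12\log\frac{p_1}{p_2})}\ \frac{\sigma^2\beta^2}{2\log\dfrac{1.25(1+e^\beta)}{p_1-e^{2\beta}p_2}},
$$

where the quotient is read as $0$ if $p_1=e^{2\beta}p_2$. As in [5, Appendix C], the comparison concerns the binary case.

**Proposition 1.** *Let $p_2=1-p_1$. Then:*

1. $\epsilon_{d_\alpha}>\epsilon_{\chi^2}$ *for* $p_1\in(\frac12,1)$;
2. $\epsilon_{\chi^2}>\epsilon_{KL}$ *for* $p_1\in(\frac12,1)$;
3. $\epsilon_{\chi^2}>\epsilon_{H^2}$ *for* $p_1\in(\frac12,1)$;
4. $\epsilon_B=\epsilon_{H^2}$ *for* $p_1\in[\frac12,1]$;
5. $\epsilon_{H^2}>\epsilon_{KL}$ *for* $p_1\in(\frac12,0.998)$;
6. $\epsilon_{KL}>\epsilon_{\rm Lec}$ *for* $p_1\in(\frac12,1)$.

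The proof is in Appendix B.

### 2.4. Guarantees against $\ell_p$ perturbations

We return to an arbitrary number of labels and fix an integer $p\ge1$. Let $Z$ have density proportional to $e^{-|z|^p}$, and let the coordinates of $\theta$ be independent copies of $\sigma Z$. This is the generalized Gaussian $\mathcal{GN}(0,\sigma,p)$. Put

$$
L=-\log\eta_1=-\log\big(2\sqrt{p_1p_2}+1-p_1-p_2\big)
$$

and, for $1\le k\le p$,

$$
c_k=\binom pk\,\mathbb E Z^{p-k}=\binom pk\frac{(1+(-1)^{p-k})\,\Gamma(\frac{p-k+1}p)}{2\,\Gamma(\frac1p)}.
$$

The second expression follows from symmetry and the substitution $y=z^p$. Note that $c_k\ge0$ and $c_p=1$.

**Lemma 2.** *We have $d_{KL}(\mu_{x+\delta},\mu_x)\le\sum_{k=1}^pc_k\|\delta\|_k^k/\sigma^k$, with equality when $p$ is even.*

The proof is in Appendix C.

**Theorem 1.** *A perturbation $\delta$ is safe whenever*

$$
\sum_{k=1}^pc_k\frac{\|\delta\|_k^k}{\sigma^k}<L. \tag{4}
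$$

*In particular, every $\delta$ with $\|\delta\|_p<\epsilon$ is safe if*

$$
\sum_{k=1}^pc_k\,n^{1-k/p}\Big(\frac\epsilon\sigma\Big)^k\le L. \tag{5}
$$

*For $p=1$ and $p=2$, this gives the radius $\sigma L^{1/p}$.*

*Proof.* The first claim is Lemma 2 combined with (3) at $\alpha=1$. The second follows from Hölder's inequality, $\|\delta\|_k^k\le n^{1-k/p}\|\delta\|_p^k$. For $p\le2$, only the term $k=p$ is nonzero. ∎

In practice one knows only confidence bounds $p_1\ge\hat p_1\ge\hat p_2\ge p_2$. These may replace $p_1,p_2$ in (3) and in Theorem 1, by the monotonicity (7) below.

## 3. Discussion

### 3.1. Comparison with earlier proofs

**The lower bounds.** The proofs in [5, 9] locate a minimizing $Q$, and [4] passes through a convex program. Our proof checks the sign of one product. It needs no exchange argument, multipliers or duality.

The auxiliary distribution we use is, for $j=2$, the minimizer computed by Li et al. [9]. Comparing against a minimizer is a classical idea. For KL it underlies Csiszár's Pythagorean inequality [3] and the exponential tilting argument of Kullback [6], and a Rényi version of the Pythagorean inequality appears in [12]. None of these results is needed here.

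**The hierarchy.** The only earlier proof we know is that of [5]. It treats the six claims separately, and reduces claims 1, 3, 5 and 6 to inequalities that are then asserted. For claim 1 it uses $\alpha=1.1$. We use $\alpha=3/2$, which turns claims 1 and 3 into the same AM–GM inequality.

The binary assumption is necessary. If $p_1=0.6$ and $p_2\to0$, with the remaining mass spread over many labels, then $\epsilon_{\chi^2}^2\to-\sigma^2\log0.4$ and $\epsilon_{H^2}^2\to-\sigma^2\log0.2401$, so claim 3 fails.

Claims 2 and 5 depend on the constant in $\epsilon_{KL}$. Table 1 of [5] takes the Gaussian KL divergence to be $\|\delta\|_2^2/\sigma^2$, which is twice its value. The exact value certifies $\sqrt2\,\epsilon_{KL}$, and by (8) this equals $\epsilon_{\chi^2}$ in the binary case. For that larger radius, claim 2 becomes an equality, claim 5 is reversed, and claim 6 still holds.

**The generalized Gaussian.** Hayes expands about the origin and simplifies nested binomial sums. Centering at the mean leaves a single expansion, as in Liu et al. [10, Lemma 4] for even $p$.

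For odd $p$, the calculation in [5, Appendix D] drops the absolute values, and the equality stated there is false. For example, when $p=n=\sigma=1$ the divergence is $|\delta|-1+e^{-|\delta|}$ rather than $|\delta|$. Our proof shows that the omitted term is never positive, so the certificate is valid for every $p$.

### 3.2. Trade-offs between norms

Consider the indices $k$ with $c_k\neq0$, namely those with $p-k$ even. Suppose positive radii $\epsilon_k$ satisfy

$$
\sum_kc_k(\epsilon_k/\sigma)^k\le L. \tag{6}
$$

By (4), $\delta$ is safe if $\|\delta\|_k<\epsilon_k$ for all these $k$. This is the simultaneous guarantee of [5]. It certifies the intersection of the balls, while (5) certifies a whole $\ell_p$ ball.

### 3.3. The certificate as $p\to\infty$

**Corollary 1.** *Suppose $\epsilon>0$ satisfies (5), or that (6) holds with every $\epsilon_k\ge\epsilon$. Then*

$$
\epsilon\le\sigma\big((2pL+2)^{1/p}-1\big).
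$$

*Thus, for fixed $L<\infty$, we have $\epsilon/\sigma=O(p^{-1}\log p)$. The radius vanishes if $\sigma$ is fixed, and keeping it bounded away from zero forces $\sigma\to\infty$.*

*Proof.* We have $\Gamma\ge1$ on $(0,1]$ and $\Gamma(1/p)=p\,\Gamma(1+1/p)\le p$. Hence $c_k\ge\binom pk/p$ when $p-k$ is even. With $a=\epsilon/\sigma$, either hypothesis gives

$$
pL\ \ge\sum_{\substack{1\le k\le p\\ p-k\text{ even}}}\binom pka^k=\frac{(a+1)^p+(a-1)^p}2-\mathbf 1_{\{p\text{ even}\}}\ \ge\ \frac{(1+a)^p}2-1.\qquad∎
$$

The dependence on dimension is visible in the first nonzero term of (5). For odd $p$ it gives $\epsilon\le\sigma L\,n^{1/p-1}$, and for even $p$ it gives $\epsilon\le\sigma\sqrt{2L/(p-1)}\;n^{1/p-1/2}$. As in [5], these are limitations of this particular certificate.

## 4. Conclusion

The results of [5] rest on one inequality, obtained by averaging two class probabilities. Its orders $\frac12,1,\frac32,2$ give the hierarchy of divergence-based $\ell_2$ certificates. Its order $1$, together with one binomial expansion, gives the $\ell_p$ certificate for both parities of $p$, whose radius vanishes at an explicit rate.

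## Appendix A. Lower bounds for divergences between label distributions

*Proof of Lemma 1.* On the finite simplex, $d_\alpha(Q,\cdot)$ is continuous with values in $[0,\infty]$. We may therefore assume that every $p_i$ is positive.

Let $R=(r_i)$ be $P$ with both $p_1$ and $p_j$ replaced by $M_\alpha(p_1,p_j)$. Its total mass is $\eta=\eta_\alpha(p_1,p_j)$. Define $d_\alpha(Q,R)$ by the usual formula, although $R$ is not normalized. For $\alpha\ne1$, the definition of $M_\alpha$ gives

$$
\sum_iq_i^\alpha p_i^{1-\alpha}-\sum_iq_i^\alpha r_i^{1-\alpha}=\tfrac12\big(q_j^\alpha-q_1^\alpha\big)\big(p_j^{1-\alpha}-p_1^{1-\alpha}\big).
$$

This is nonnegative for $\alpha>1$ and nonpositive for $\alpha<1$. For $\alpha=1$,

$$
d_1(Q,P)-d_1(Q,R)=\tfrac12(q_j-q_1)\log(p_1/p_j)\ge0.
$$

In every case, since $R/\eta$ is a probability distribution,

$$
d_\alpha(Q,P)\ \ge\ d_\alpha(Q,R)=d_\alpha(Q,R/\eta)-\log\eta\ \ge\ -\log\eta .
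$$

Finally, $\eta\le\eta_\alpha(p_1,p_2)$ because $p_j\le p_2\le p_1$ and, for $a\ge b$, the bounds $b\le M_\alpha(a,b)\le a$ give

$$
\partial_b\eta_\alpha(a,b)=(M_\alpha/b)^\alpha-1\ge0,\qquad \partial_a\eta_\alpha(a,b)=(M_\alpha/a)^\alpha-1\le0. \tag{7}
$$

For total variation, $2d_{TV}(Q,P)=\sum_i|q_i-p_i|\ge(p_1-q_1)+(q_j-p_j)\ge p_1-p_2$. ∎

## Appendix B. Proof of Proposition 1

Claim 4 is the identity $2\eta/\sqrt{4\eta}=\sqrt\eta$. For the other claims, let $p_1\in(\frac12,1)$ and rescale so that $\sigma=1$. With $t=2\sqrt{p_1p_2}\in(0,1)$, we have $(\sqrt{p_1}+\sqrt{p_2})^2=1+t$, and so

$$
\eta_{1/2}=\frac{1+t}2,\qquad\eta_1=t,\qquad\eta_{3/2}=\frac{2t^2}{1+t},\qquad\eta_2=t^2.
$$

*Claims 1–3.* The numbers $K=-\log t$ and $g=\log\frac{1+t}{2\sqrt t}$ are positive, the second by AM–GM. Taking $\alpha=\frac32$ in the supremum, we read off all three claims from

$$
\epsilon_{KL}^2=K,\qquad\epsilon_{H^2}^2=2K-4g,\qquad\epsilon_{\chi^2}^2=2K,\qquad\epsilon_{d_\alpha}^2\ge2K+\tfrac43g. \tag{8}
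$$

*Claim 5.* The claim is equivalent to

$$
0<16t-(1+t)^4=(1-t)(t^3+5t^2+11t-1).
$$

If $p_1<0.998$, then $t^2>4(0.998)(0.002)>0.089^2$. Hence $5t^2+11t>0.039+0.979>1$.

*Claim 6.* Put $u=\frac12\log(p_1/p_2)$ and $m=\min(1,u)$. Then $1/t=\cosh u$ and $p_1-p_2=\tanh u\le m$. First,

$$
\epsilon_{KL}^2=\log\cosh u\ \ge\ \log\Big(1+\frac{m^2}2\Big)\ \ge\ \frac{m^2}2-\frac{m^4}8\ \ge\ \frac{3m^2}8 .
$$

For $0<\beta\le m$, we have $1+e^\beta\ge2e^{\beta/2}$ and $0\le p_1-e^{2\beta}p_2\le m$. Since $\log2.5>0.9$ and $-\log m\ge1-m$,

$$
2\log\frac{1.25(1+e^\beta)}{p_1-e^{2\beta}p_2}\ \ge\ \beta+2\log\frac{2.5}m\ \ge\ \beta+3.8-2m.
$$

The function $\beta^2/(\beta+3.8-2m)$ increases with $\beta$. Therefore

$$
\epsilon_{\rm Lec}^2\le\frac{m^2}{3.8-m}\le\frac{m^2}{2.8}<\frac{3m^2}8\le\epsilon_{KL}^2.\qquad∎
$$

## Appendix C. KL divergence under generalized Gaussian noise

*Proof of Lemma 2.* The log-likelihood ratio is a sum over coordinates. By the symmetry of $Z$, coordinate $i$ contributes $\mathbb E\big[|Z+a|^p-|Z|^p\big]$ to the divergence, where $a=|\delta_i|/\sigma\ge0$.

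The function $y\mapsto|y|^p-y^p$ is nonincreasing: it is zero for even $p$ and equals $2\max(-y,0)^p$ for odd $p$. Hence

$$
\mathbb E\big[|Z+a|^p-|Z|^p\big]\ \le\ \mathbb E\big[(Z+a)^p-Z^p\big]=\sum_{k=1}^p\binom pk\,\mathbb E[Z^{p-k}]\,a^k=\sum_{k=1}^pc_ka^k,
$$

with equality for even $p$. Summing over the coordinates proves the lemma. ∎
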